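# Pseudomonotone maps and gradients are the only tractable affine-invariant first-order classes of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify, by oracle complexity, the pointwise hypotheses that can be imposed on the value and the Jacobian of the map defining a smooth equilibrium problem on the unit ball of $\mathbb R^n$. The hypotheses must be preserved by affine substitutions and by adding a convex regularizer centred at the point. Exactly two maximal ones are tractable: the first-order criterion for pseudomonotonicity, and symmetry of the Jacobian. Under either, the extragradient algorithm, followed if necessary by a linesearch, needs a number of evaluations that is polynomial in the accuracy and independent of $n$. Under any hypothesis that implies neither, every randomized algorithm needs more than $2^n$ evaluations for large $n$, at inverse-polynomial accuracy and with a polynomial Lipschitz constant. The lower bound holds, for instance, for maps that are locally positive multiples of gradients and whose Jacobian is, at each point, symmetric or positive semidefinite.

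*Keywords:* Equilibrium problem; Extragradient method; Generalized monotonicity; Oracle complexity; Variational inequality

*Mathematics Subject Classifications:* 65K15; 90C33; 90C60

## 1. Introduction and statement of the problem

Let $K$ be the closed Euclidean unit ball of $\mathbb R^n$, and let $\Omega$ be the concentric open ball of radius $2$. Let $f$ be a smooth bifunction on $\Omega\times\Omega$, convex in its second argument, with $f(x,x)=0$. The equilibrium problem [3] is

$$\text{find } x^*\in K \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in K. \tag{PEP}$$

Its solutions depend only on the map $F(x):=\nabla_2f(x,x)$. We call $x\in K$ an *$\varepsilon$-solution* if

$$\operatorname{gap}(x):=\max_{y\in K}\langle F(x),x-y\rangle=\langle F(x),x\rangle+\|F(x)\|\le\varepsilon .$$

This implies $f(x,y)\ge-\varepsilon$ for all $y\in K$. The two properties coincide when $f(x,y)=\langle F(x),y-x\rangle$.

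Tran, Muu and Nguyen [17] carried the extragradient method of Korpelevich [13] over to (PEP). Their basic estimate uses no monotonicity. It uses a solution of the dual problem, that is, a point $x^*\in K$ with $f(y,x^*)\le0$ for all $y\in K$. For variational inequalities, this assumption is now known to give a dimension-free polynomial rate [5] and polynomial-time algorithms [1,16]. However, it is a global assumption, and deciding whether it holds is coNP-complete [1].

The usual way to guarantee a dual solution is to assume pseudomonotonicity [12], which has a pointwise test in terms of $F$ and its Jacobian $DF$ [4]. One would like to know whether some weaker or different test could serve equally well, perhaps with another algorithm.

Earlier negative results do not settle this question. The exponential lower bound of Hirsch, Papadimitriou and Vavasis [11] and its descendants [2,6,15] concern general fixed point, Nash and min-max problems. Relaxations of monotonicity that refer to a fixed metric have been studied, together with counterexamples for particular methods [7,9].

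We answer the question for all tests with two invariance properties suggested by [17], where the regularizing function is arbitrary. The test must survive an affine substitution, and it must survive the addition of a convex regularizer centred at the point being tested. Theorem 2.1 states that such a test admits a polynomial oracle bound if and only if it implies, off the zeros of $F$, the criterion for pseudomonotonicity, or implies there that $DF$ is symmetric. The test need not be convex, closed, or invariant under scaling of $F$.

The lower bound uses the hidden-path idea of [11], with random vertices as in [2]. The difficulty is that the hard map must pass an arbitrary test outside the two good classes. This forces it to be integrable in the sense of Frobenius and to have at most one direction of nonmonotonicity at each point. Our main step produces a nearly convex potential along which an exponentially long hidden curve ascends at a uniform angle. We then reverse the field near the curve, adapting Reeb's modification of a foliation along a transversal [14]. We also use one-dimensional oscillations of the kind employed in convex integration [10].

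Section 2 states the classification and reduces its negative half to three normal forms. Section 3 treats the tractable cases, and Section 4 constructs the hard problems. Section 5 gives applications to generalized monotonicity and to mixed variational inequalities. Section 6 contains examples.

## 2. First-order conditions

We call a square matrix $A$ *semidefinite* on a subspace if $\langle Av,v\rangle\ge0$ there; symmetry is not implied. We write $u\wedge b:=ub^T-bu^T$.

**Definition 2.1** A *first-order condition* is a family $\mathcal S$ of pairs $(u,A)\in\mathbb R^m\times\mathbb R^{m\times m}$, with $m\ge1$ variable, such that for each $(u,A)\in\mathcal S$:

(S1) $(B^Tu,B^TAB)\in\mathcal S$ for every matrix $B$ with $m$ rows;

(S2) $(u,A+Q)\in\mathcal S$ for every symmetric positive semidefinite $Q$.

A $C^1$ map $F$ *satisfies* $\mathcal S$ if $(F(x),DF(x))\in\mathcal S$ for all $x\in\Omega$.

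Property (S1) corresponds to replacing $f(x,y)$ by $f(a+Bx,a+By)$. Property (S2) corresponds to adding to $F$ the gradient of a convex function that is minimal at the point in question. Unions and intersections of first-order conditions are again first-order conditions. Two examples are

$$\mathcal P:=\{(u,A): u=0\text{ or }A\text{ is semidefinite on }u^\perp\},\qquad \mathcal G:=\{(u,A):u=0\text{ or }A=A^T\}.$$

Let $\mathcal F(\mathcal S,n,L)$ be the set of maps $F:\Omega\to\mathbb R^n$ that satisfy $\mathcal S$ and have $\|F\|\le L$ and $\|DF\|\le L$.

An *oracle call* at $x\in\Omega$ returns $F(x)$. In the lower bound it may also return all derivatives of $F$ at $x$. All other computation is free. For $f(x,y)=\langle F(x),y-x\rangle$, one call reveals the whole function $f(x,\cdot)$. Hence each convex subproblem and each linesearch trial in the algorithms of [17] costs at most one call.

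We say that $\mathcal S$ is *tractable* if some randomized algorithm finds an $\varepsilon$-solution for every $F\in\mathcal F(\mathcal S,n,L)$, with probability at least $1/2$, using a number of calls polynomial in $n$ and $L/\varepsilon$.

**THEOREM 2.1** *A first-order condition $\mathcal S$ is tractable if and only if $\mathcal S\subseteq\mathcal P$ or $\mathcal S\subseteq\mathcal G$. More precisely:*

(a) *If $\mathcal S\subseteq\mathcal P$ or $\mathcal S\subseteq\mathcal G$, and $0<\varepsilon\le L$, a deterministic algorithm finds an $\varepsilon$-solution with $O((L/\varepsilon)^3)$ calls in every dimension. If $\mathcal S\subseteq\mathcal G$, or if $\mathcal S\subseteq\mathcal P$ and $F$ has no zero in $K$, the extragradient algorithm alone does so with $O((L/\varepsilon)^2)$ calls.*

(b) *There is an absolute constant $C_0$ with the following property. Suppose that $\mathcal S\not\subseteq\mathcal P$, $\mathcal S\not\subseteq\mathcal G$ and $n\ge n_0(\mathcal S)$. For every randomized algorithm making at most $2^n$ calls, there is a nowhere vanishing $C^\infty$ map $F\in\mathcal F(\mathcal S,n,n^{C_0})$ for which the algorithm returns an $n^{-C_0}$-solution with probability at most $2^{-n/2}$.*

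Part (a) is proved in Section 3 and part (b) in Section 4. We first identify pairs that any condition as in (b) must contain.

**Definition 2.2** Let $k\ge1$. A pair $(u,A)$ is of type I, II or III *with constant $k$* if there is a vector $b$ such that, for all $v$,

$$\begin{array}{lll}
\text{(I)}& A-A^T=u\wedge b, & \langle Av,v\rangle\ge k\langle u,v\rangle^2-k^{-1}\langle b,v\rangle^2;\\[2pt]
\text{(II)}& A-A^T=0, & \langle Av,v\rangle\ge k\langle u,v\rangle^2-\langle b,v\rangle^2;\\[2pt]
\text{(III)}& A-A^T=u\wedge b, & \langle Av,v\rangle\ge k\langle u,v\rangle^2+k\langle b,v\rangle^2 .
\end{array}$$

**LEMMA 2.2** *Let $\mathcal S$ be a first-order condition contained in neither $\mathcal P$ nor $\mathcal G$. Then, for all large $k$, either $\mathcal S$ contains every pair of type I, or it contains every pair of types II and III.*

*Proof* Let $(u_0,A_0)\in\mathcal S$, and let $e_1,e_2$ satisfy $\langle u_0,e_1\rangle=0$ and $\langle u_0,e_2\rangle=1$. Put $a_{ij}=\langle e_i,A_0e_j\rangle$ and $\kappa=a_{21}-a_{12}$. Given $u,\alpha\in\mathbb R^n$, take $B=e_1\alpha^T+e_2u^T$. Then $B^Tu_0=u$, and $A_1:=B^TA_0B$ satisfies

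$$A_1-A_1^T=\kappa\,u\wedge\alpha,\qquad \langle A_1v,v\rangle\le(a_{11}+1)\langle\alpha,v\rangle^2+k_0\langle u,v\rangle^2,$$

where $k_0$ depends only on the $a_{ij}$. By (S1) and (S2), $\mathcal S$ contains every $(u,A)$ such that

$$A-A^T=\kappa\,u\wedge\alpha,\qquad\langle Av,v\rangle\ge(a_{11}+1)\langle\alpha,v\rangle^2+k_0\langle u,v\rangle^2\quad\forall v. \tag{2.1}$$

First take $(u_0,A_0)\notin\mathcal P$. We can choose $e_1$ with $a_{11}=-2$. If $\kappa\ne0$, then (2.1) with $\alpha=b/\kappa$ gives all pairs of type I with $k\ge\max\{k_0,\kappa^2\}$. If $\kappa=0$, it gives all pairs of type II with $k\ge k_0$.

Next take $(u_0,A_0)\notin\mathcal G$. The admissible vectors $e_2$ span the whole space. So if $\kappa$ vanished for every admissible choice, the skew matrix $A_0-A_0^T$ would have $u_0^\perp$ in its kernel. It would then have rank at most one and hence be zero, which is false. After rescaling $e_1$ we may therefore assume $\kappa=1$. Now (2.1) gives all pairs of type III with $k\ge\max\{k_0,a_{11}+1\}$. ∎

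## 3. The extragradient algorithm in the tractable cases

The next lemma is the nonvanishing case of the criterion of Crouzeix and Ferland [4]. We include its short proof.

**LEMMA 3.1** *Let $F$ satisfy $\mathcal P$ and have no zero on the segment $[x,y]$. If $\langle F(x),y-x\rangle>0$, then $\langle F(y),y-x\rangle>0$.*

*Proof* Put $\psi(t)=\langle F(x+t(y-x)),y-x\rangle$. At each point of the segment, $y-x=v+\psi F/\|F\|^2$ with $v\perp F$. Since $\langle DF\,v,v\rangle\ge0$, compactness gives $\psi'\ge-C|\psi|$ on $[0,1]$ for some $C$. Hence $\psi(1)\ge e^{-C}\psi(0)>0$. ∎

Step 1 below is Algorithm 1 of [17] for the bifunction $\langle F(x),y-x\rangle$ and the regularizer $\frac12\|x\|^2$. We write $\Pi_K$ for the projection onto $K$.

**Algorithm 1**

*Step 0* Take $x^0\in K$, $\rho=1/(4L)$ and $T=\lceil500L^2/\varepsilon^2\rceil$.

*Step 1* For $k=0,\dots,T-1$ compute
$$y^k=\Pi_K\big(x^k-\rho F(x^k)\big),\qquad x^{k+1}=\Pi_K\big(x^k-\rho F(y^k)\big).$$
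Stop if some $y^k$ is an $\varepsilon$-solution.

*Step 2* From the values already known, find a set of indices $J$ and a point $\bar x\in\operatorname{conv}\{y^k:k\in J\}$ such that $\langle F(y^k),\bar x-y^k\rangle>0$ for all $k\in J$.

*Step 3* Evaluate $F$ on each segment $[y^k,\bar x]$, $k\in J$, on a grid of mesh $\varepsilon/(2L)$. Return a grid point where $\|F\|\le\varepsilon/2$.

*Proof of Theorem 2.1(a)* The projection inequality for $y^k$ gives

$$\operatorname{gap}(y^k)\le2(L+\rho^{-1})\|x^k-y^k\|=10L\|x^k-y^k\|.$$

So the algorithm stops in Step 1 whenever

$$\sum_{k<T}\|x^k-y^k\|^2\le5. \tag{3.1}$$

Let $F$ satisfy $\mathcal G$. Then $DF$ is symmetric on the closure of $\{F\neq0\}$ and vanishes elsewhere, so $F=\nabla\Psi$ for some $\Psi$. Put $D_k=\|x^{k+1}-x^k\|$. Nonexpansiveness of $\Pi_K$ gives $\|x^{k+1}-y^k\|\le\frac14\|x^k-y^k\|$, and hence $\|x^k-y^k\|\le\frac43D_k$. Also $\langle F(y^k),x^{k+1}-x^k\rangle\le-4LD_k^2$. Therefore

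$$\Psi(x^{k+1})-\Psi(x^k)\le\left(-4+\tfrac43+\tfrac12\right)LD_k^2\le-L\|x^k-y^k\|^2 .$$

The oscillation of $\Psi$ on $K$ is at most $2L$, so (3.1) holds.

Now let $F$ satisfy $\mathcal P$, and put $C_k=\{x\in K:\langle F(y^k),x-y^k\rangle\le0\}$. The standard extragradient estimate [13,17] reads, for every $x^*\in K$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\rho^2L^2)\|x^k-y^k\|^2+2\rho\langle F(y^k),x^*-y^k\rangle .$$

If $\bigcap_{k<T}C_k\ne\emptyset$, summation gives (3.1).

Suppose the intersection is empty. The KKM lemma [8] says that finitely many closed sets $C_k$ have a common point if $\operatorname{conv}\{y^k:k\in J\}\subseteq\bigcup_{k\in J}C_k$ for every $J$. Thus the set $J$ and the point $\bar x$ of Step 2 exist.

If $F$ had no zero on the segments of Step 3, Lemma 3.1 would give $\langle F(\bar x),\bar x-y^k\rangle>0$ for all $k\in J$. This is impossible, because $\bar x$ is a convex combination of these $y^k$. So one segment contains a zero of $F$, and Step 3 finds a point with $\operatorname{gap}\le2\|F\|\le\varepsilon$ after $O(TL/\varepsilon)$ calls. If $F$ has no zero in $K$, this case cannot occur. ∎

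## 4. Construction of hard problems

By Lemma 2.2 it suffices to construct, for large $n$, two versions of a hard map. In the *plain* version every pair $(F(x),DF(x))$ will be of type I. In the *corrugated* version every pair will be of type II or III. The constant is always $k=n$.

Throughout this section $n$ is large, and $c,C$ denote positive absolute constants. The symbol $\mathrm{poly}$ denotes a bound $n^C$ that depends only on parameters already fixed. All parameters depend on $n$ alone and lie between $n^{-C}$ and $n^C$. We write $x=(w,z)\in\mathbb R^{n-1}\times\mathbb R$, $e_n=(0,1)$, and

$$U_0(x):=z+\tfrac12\|w\|^2 .$$

Fix a smooth nondecreasing function $\phi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Since $\phi'\ge0$ and $\phi'''$ is bounded, Taylor's formula gives Glaeser's inequality

$$|\phi''|\le C\sqrt{\phi'}. \tag{4.1}$$

Fix also smooth $1$-periodic functions $a$ and $p$ such that

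$$a(0)=0,\qquad p''=1\ \text{ wherever }\ 1+a'\ne0. \tag{4.2}$$

For example, let $1+a'$ be a bump of integral one supported in $[0,\frac12]$ modulo $1$, and let $p''$ have mean zero and equal $1$ there.

### 4.1. A hidden curve

Put $N=2^{n+3}$ and $\delta=2^{-11}$. Let $v_1,\dots,v_{N+1}$ be independent and uniformly distributed in the ball of radius $1/4$ in $\mathbb R^{n-1}$.

The intersection of this ball with a subspace $Y$ of dimension at most five is covered by $\delta^{-5}$ balls of radius $\delta$. Comparing volumes, we get

$$\Pr\{\operatorname{dist}(v_i,Y)\le\delta\}\le\delta^{-5}(8\delta)^{n-1}\le2^{-7n}. \tag{4.3}$$

Let $\mathcal E$ be the event that each $v_i$ is at distance more than $\delta$ from the span of any five others. It fails with probability at most $(N+1)^62^{-7n}\le2^{24-n}$. All estimates below hold uniformly on $\mathcal E$.

Define
$$P_{-1}=(0,-4),\quad P_0=0,\quad P_i=(v_i,0)\ \ (1\le i\le N),\quad P_{N+1}=(v_{N+1},4).$$
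Take the polygon that passes through $P_i$ at time $i$, and convolve it with a fixed even smooth probability density supported in $[-\frac18,\frac18]$. Denote the result by $(\omega(t),\zeta(t))$, and put

$$\gamma(t):=\big(\omega(t),\ \zeta(t)-\tfrac12\|\omega(t)\|^2\big),\qquad-\tfrac34\le t\le N+\tfrac34 .$$

Then $U_0(\gamma(t))=\zeta(t)$. The curve has length at most $CN\le e^n$, and its endpoints have norm greater than $5/2$. Moreover,

$$\gamma(t)=4te_n\ \text{ for } t\le-\tfrac18,\qquad\|\gamma(t)\|\le0.6\ \text{ for }-\tfrac18\le t\le N-1. \tag{4.4}$$

We call $\gamma([N-1,N+\frac34])$ the *final arc*.

Let $d(x)$ be the distance from $x$ to the curve. Let $\mathcal T(r)$ be the set of points with $d<r$ whose nearest point on the curve is not an endpoint.

**LEMMA 4.1** *There is an absolute constant $R\in(0,\delta/9]$ such that the following statements hold on $\mathcal E$.*

(i) *Each $x\in\mathcal T(3R)$ has a unique nearest point on the curve. Let $s(x)$ be its arclength from the initial point, and let $\tau$ be the unit tangent there. The functions $s$ and $d^2$ are smooth, their first and second derivatives are bounded by $C$, and*
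$$\langle\nabla s,\tau\rangle\ge\tfrac12,\qquad\nabla(d^2)\perp\tau,\qquad\tfrac12\nabla^2(d^2)\succeq I-\tau\tau^T-Cd\,I. \tag{4.5}$$

(ii) *On the curve, $\langle\nabla U_0,\tau\rangle\ge c|U_0|$.*

*Proof* We have $(\omega(t),\zeta(t))=\sum_ib_i(t)P_i$, where $b_i\ge0$, $\sum b_i=1$, $\sum ib_i(t)=t$, and $b_i(t)=0$ for $|t-i|\ge9/8$.

Put $\lambda_i=b_i(t)-b_i(t')$. At most six of these numbers are nonzero, and their sum is zero. We have $\max|\lambda_i|\ge c\min\{|t-t'|,1\}$. For $|t-t'|\le3$ this follows from $t-t'=\sum(i-t)\lambda_i$. For $|t-t'|>3$ it holds because the two coefficient vectors have disjoint supports.

On $\mathcal E$, the horizontal part of $\sum\lambda_iP_i$ has norm at least $\delta\max_{i\ge1}|\lambda_i|$. The vertical part $4(\lambda_{N+1}-\lambda_{-1})$ then controls $\lambda_{-1}$, and the relation $\sum\lambda_i=0$ controls $\lambda_0$. The shear $(w,z)\mapsto(w,z-\frac12\|w\|^2)$ is bi-Lipschitz for $\|w\|\le1/4$. Hence

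$$\|\gamma(t)-\gamma(t')\|\ge c\min\{|t-t'|,1\}.$$

In particular $\|\dot\gamma\|\ge c$. The first three derivatives of $\gamma$ are bounded by $C$. So the curvature vector $\varkappa$ and its arclength derivative are also bounded by $C$.

Suppose that $\gamma(t)$ and $\gamma(t')$ are both nearest to $x$, with $d(x)<3R$. Then $|t-t'|\le CR$. Between these parameters, the second derivative of $\frac12\|x-\gamma(\cdot)\|^2$ is at least $c-CR$, which is positive for small $R$. Thus $t=t'$.

Let $\nu$ be $x$ minus its nearest point. The implicit function theorem gives smoothness and the formulas

$$\nabla s=\frac{\tau}{1-\langle\nu,\varkappa\rangle},\qquad\tfrac12\nabla(d^2)=\nu,\qquad\tfrac12\nabla^2(d^2)=I-\frac{\tau\tau^T}{1-\langle\nu,\varkappa\rangle}.$$

These imply (i).

The function $\zeta$ is nondecreasing and vanishes on $[\frac18,N-\frac18]$. It is concave before this interval and convex after it. Therefore $|\zeta|\le\dot\zeta$, which gives (ii). ∎

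From now on we work on $\Omega\cup\mathcal T(3R)$, which lies in the ball of radius $4$.

### 4.2. Making the curve ascend

Most of the curve lies on the level set $U_0=0$. We now tilt the gradient field of a convex function so that the entire curve ascends at an inverse-polynomial rate. Put

$$\Phi(t)=e^t-1+t+n^{-3}\big(\sqrt{1+n^6t^2}-1\big),\qquad U=\Phi\circ U_0,\qquad\Delta=n^{-4},\qquad\theta=n^{-13}.$$

On the relevant range, $c\le\Phi'\le C$ and $c\le\Phi''\le Cn^3$. Also $\Phi''\ge cn^3$ for $|t|\le n^{-3}$. It follows that $\nabla^2U\succeq cI$ everywhere, and

$$\langle\nabla^2U\,v,v\rangle\ge c\|v\|^2+cn^3\langle\nabla U,v\rangle^2\qquad\text{where }|U|\le2\Delta. \tag{4.6}$$

**LEMMA 4.2** *In each of the two versions there are a smooth map $F_1$ and a number $r\ge1/\mathrm{poly}$, with $4r<R$, such that:*

(i) *$1/\mathrm{poly}\le\|F_1\|\le\mathrm{poly}$ and $\|DF_1\|\le\mathrm{poly}$, and $F_1=\theta\nabla U$ for $\|x\|\ge3/4$;*

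(ii) *every pair $(F_1(x),DF_1(x))$ is of type I in the plain version, and of type II or III in the corrugated version;*

(iii) *on $\mathcal T(4r)$ the matrix $DF_1$ is symmetric, $\langle F_1,\tau\rangle\ge1/\mathrm{poly}$, and $\langle DF_1v,v\rangle\ge\|v\|^2/\mathrm{poly}$ for $v\perp F_1$.*

*Proof* *Step 1: an integrating factor.* Define

$$j=4\phi(d/R),\qquad q=j+U^2/\Delta^2,\qquad m=-n\phi(q),$$
$$F^\flat=e^m\nabla(e^{-m}U)=\nabla U-U\nabla m .$$

The first two derivatives of $j$ are bounded by $C$. On the set $\{q\le3\}$ we have $d<2R$ and $|U|<2\Delta$. Hence this set lies in the open ball of radius $3/4$, and on it $\|\nabla q\|\le C/\Delta$ and $\|\nabla^2q\|\le C/\Delta^2$.

We claim that, for unit vectors $v$,

$$\langle DF^\flat v,v\rangle\ge c-n^{11}X^2,\qquad\text{where } X:=|\langle\nabla m,v\rangle|. \tag{4.7}$$

Only the set $1\le q\le2$ needs attention. There

$$\langle DF^\flat v,v\rangle=\langle\nabla^2U\,v,v\rangle-\langle\nabla m,v\rangle\langle\nabla U,v\rangle+nU\phi''\langle\nabla q,v\rangle^2+n\phi'U\langle\nabla^2q\,v,v\rangle .$$

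The second term is at least $-CX$. Since $|U|\,\|\nabla q\|\le C$, inequality (4.1) bounds the absolute value of the third term by

$$Cn\sqrt{\phi'}\,|\langle\nabla q,v\rangle|\le C\sqrt{nX/\Delta}.$$

For the fourth term we use $2U\nabla U/\Delta^2=\nabla q-\nabla j$, which gives

$$U\langle\nabla^2q\,v,v\rangle=U\langle\nabla^2j\,v,v\rangle+\frac{2U^2}{\Delta^2}\langle\nabla^2U\,v,v\rangle+\langle\nabla q-\nabla j,v\rangle\langle\nabla U,v\rangle .$$

With $Y=|\langle\nabla U,v\rangle|$, the fourth term is therefore at least $-Cn\Delta-CX-CnY$. By (4.6),

$$\langle DF^\flat v,v\rangle\ge c+(cn^3Y^2-CnY)-Cn\Delta-CX-C\sqrt{nX/\Delta}.$$

The expression in parentheses is at least $-C/n$. By Young's inequality, the last two terms together are at least $-c/4-C(n/\Delta)^2X^2$. This proves (4.7).

*Step 2: the tilt.* Let $h$ be the function of arclength with $h(0)=0$ and $h'=1-\phi(4|U|/\Delta)$ along the curve. Then $0\le h\le e^n$ and $|h''|\le C/\Delta$. Put

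$$H=\big(1-\phi(q-1)\big)\,h(s),$$

extended by zero where $q\ge3$.

The derivatives of the factor $1-\phi(q-1)$ are supported in $2\le q\le3$. There $m=-n$, so $e^mh\le1$. Consequently $e^m\nabla H$ and its Jacobian are bounded by $\mathrm{poly}$, although $h$ itself is exponentially large. Choose $\sigma\ge1/\mathrm{poly}$ so small that $\sigma e^m\nabla H$ and its Jacobian have norm at most $1/n$. Set

$$F^\circ=e^m\nabla\big(e^{-m}U+\sigma H\big)=\Big(1+\frac{2n\phi'U^2}{\Delta^2}\Big)\nabla U+n\phi'U\nabla j+\sigma e^m\nabla H. \tag{4.8}$$

Then $c\le\|F^\circ\|\le Cn$, and $DF^\circ-(DF^\circ)^T=F^\circ\wedge\nabla m$. Inequality (4.7) holds for $F^\circ$ with a smaller $c$.

*Step 3: the two versions.* In the plain version take $F_1=\theta F^\circ$. Since $n\theta^2\|F^\circ\|^2\le c\theta$ and $\theta n^{11}\le1/n$, inequality (4.7) gives type I with $b=\nabla m$.

In the corrugated version take $F_1=\theta F^\sharp$, where

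$$F^\sharp=e^{\ell a(m/\ell)}\big(F^\circ+n^{15}\ell\,p'(m/\ell)\nabla m\big)$$

and $\ell$ is a sufficiently small negative integer power of $n$. The expression in parentheses is $e^m$ times a gradient. Hence $F^\sharp$ is $e^{m+\ell a(m/\ell)}$ times a gradient, and

$$DF^\sharp-(DF^\sharp)^T=F^\sharp\wedge b,\qquad b=(1+a')\nabla m .$$

Furthermore,

$$DF^\sharp=e^{\ell a}\big(DF^\circ+n^{15}p''\nabla m\nabla m^T+n^{15}\ell p'\nabla^2m\big)+a'F^\sharp\nabla m^T .$$

For small $\ell$ we obtain $c\le\|F^\sharp\|\le Cn$ and, for unit $v$,

$$\langle DF^\sharp v,v\rangle\ge c+\big(e^{\ell a}n^{15}p''-n^{12}\big)X^2 .$$

Where $1+a'=0$, the Jacobian is symmetric, and $F_1$ is of type II. Elsewhere $p''=1$ by (4.2). Since $\theta(n^{15}/2-n^{12})\ge n(1+a')^2$, we get type III there. This proves (ii).

Part (i) is now clear. For the last assertion in the corrugated version, note that $m=-n$ where $\|x\|\ge3/4$, and $a(-n/\ell)=0$.

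*Step 4: a thin tube.* On $\mathcal T(4r)$ we have $j=0$ and $q=U^2/\Delta^2$. Let $y$ be the point of the curve nearest to $x$. By Lemma 4.1(ii),

$$\langle\nabla U(x),\tau\rangle\ge c|U(y)|-Cn^3r. \tag{4.9}$$

Take $r\ge1/\mathrm{poly}$ with $n^4r\le\min\{\Delta,\sigma\}$.

If $|U(x)|<\Delta$, then near $x$ both versions equal $\theta\nabla(U+\sigma h(s))$. This map has a symmetric Jacobian that is at least $c\theta I$. We have $h'\ge0$, and $h'=1$ when $|U(y)|\le\Delta/4$. So (4.5) and (4.9) give $\langle F_1,\tau\rangle\ge c\theta\min\{\Delta,\sigma\}$.

If $|U(x)|>3\Delta/4$, then $|U(y)|>\Delta/2$, and $h(s)$ is constant near $x$. Thus $m$ and $H$ are locally functions of $U$ alone. By (4.8), and because $\ell$ is small, both versions have the local form $F_1=\theta\lambda(U)\nabla U$ with $\lambda\ge1/4$. The Jacobian is symmetric, and its quadratic form on $F_1^\perp$ is that of $\theta\lambda\nabla^2U$. Finally, (4.9) gives $\langle F_1,\tau\rangle\ge c\theta\Delta$. This proves (iii). ∎

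### 4.3. Reversing the field along the curve

The point $-e_n$ solves the problem for $F_1$. The next lemma removes this solution and leaves only solutions near the other end of the curve.

**LEMMA 4.3** *In each version there is a smooth nowhere vanishing map $F$ with $\|F\|,\|DF\|\le\mathrm{poly}$, all of whose pairs have the required types, such that $\operatorname{gap}(x)\ge1/\mathrm{poly}$ for every $x\in K$ at distance at least $r$ from the final arc.*

*Proof* The tube $\mathcal T(4r)$ deformation retracts onto an arc. By Lemma 4.2(iii), we therefore have $F_1=\nabla W$ on it. We compute $W(x)$ by integrating $F_1$ along the curve from $-e_n$ to the point nearest to $x$, and then along the normal segment.

Choose $\Lambda=\mathrm{poly}$, with $\Lambda\ge\max\{n,1/r\}$, such that on this tube

$$\|\nabla W\|,\ \|\nabla^2W\|\le\Lambda,\qquad\langle\nabla W,\tau\rangle\ge\Lambda^{-1},\qquad\nabla^2W\succeq\Lambda^{-1}I\ \text{ on }\nabla W^\perp .$$

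Let $\psi$ be a fixed smooth nondecreasing function with $\psi(t)=t$ for $t\le\frac12$ and $\psi(t)=1$ for $t\ge1$. Put

$$\beta=\Lambda^{-6},\qquad\eta=\Lambda^{-12},\qquad g=(1+\eta)\psi(d^2/r^2)-\eta,\qquad F_2=gF_1+\beta\nabla g .$$

Then $F_2=F_1$ where $d\ge r$. On $\mathcal T(4r)$,

$$DF_2=g\nabla^2W+\nabla W\nabla g^T+\beta\nabla^2g,\qquad DF_2-DF_2^T=F_2\wedge(-\nabla W/\beta). \tag{4.10}$$

*Step 1: positivity on a hyperplane.* Put $Q(v)=\langle DF_2v,v\rangle-n\langle F_2,v\rangle^2$. We claim that on $\mathcal T(4r)$

$$Q(v)\ge\Lambda^{-11}\qquad\text{for unit } v\perp\nabla W. \tag{4.11}$$

For such $v$,
$$Q(v)\ge(g+\eta)\Lambda^{-1}-\eta\Lambda+\beta\langle\nabla^2g\,v,v\rangle-n\beta^2\|\nabla g\|^2 .$$

If $d^2\ge r^2/2$, the first term is at least $1/(2\Lambda)$ and the others are $O(\Lambda^{-4})$.

Suppose that $d^2\le r^2/2$. Let $v'$ be the component of $v$ orthogonal to $\tau$. From $v\perp\nabla W$ we get $|\langle v,\tau\rangle|\le\Lambda^2\|v'\|$, so $\|v'\|^2\ge1/(2\Lambda^4)$. By (4.5),

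$$Q(v)\ge\frac{1+\eta}{r^2}\Big[\frac{d^2}{\Lambda}+\frac{\beta}{\Lambda^4}-C\beta d-\frac{8n\beta^2d^2}{r^2}\Big]-\eta\Lambda .$$

We have $C\beta d\le d^2/(2\Lambda)+C^2\Lambda\beta^2/2$ and $8n\beta^2/r^2\le1/(2\Lambda)$. So the bracket is at least $\frac12\Lambda^{-10}$, and (4.11) follows.

We shall use the following elementary fact. If a quadratic form $\tilde Q$ has norm at most $B$ and is at least $\mu\|v\|^2$ on $b^\perp$, where $0<\mu\le B$ and $b\neq0$, then

$$\tilde Q(v)\ge\frac\mu2\|v\|^2-\frac{4B^2}{\mu\|b\|^2}\langle b,v\rangle^2\qquad\forall v. \tag{4.12}$$

This follows by splitting $v$ along $b$ and $b^\perp$ and applying Young's inequality to the cross term.

*Step 2: no small values.* On the tube, $\nabla g\perp\tau$, so $\|F_2\|\ge|g|/\Lambda$. If $|g|\le\eta/2$, then $\eta/4\le d^2/r^2\le1/2$ and $\|\nabla g\|\ge\sqrt\eta$. In that case we also have $\|F_2\|\ge\beta\sqrt\eta-\Lambda|g|$. These two bounds and Lemma 4.2(i) give $\|F_2\|\ge1/\mathrm{poly}$ everywhere.

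*Step 3: the gap of $F_2$.* Let $x=(w,z)\in K$ be at distance at least $r$ from the final arc.

If $\|x\|\le3/4$, the gap is at least $\|F_2\|/4$.

If $\|x\|>3/4$ and $d\ge r$, then $F_2=\theta\Phi'\cdot(w,1)$. Since $-e_n$ lies on the curve, the gap is at least
$$c\theta(1+z)\ge\tfrac12c\theta\|x+e_n\|^2\ge\tfrac12c\theta r^2 .$$

If $\|x\|>3/4$ and $d<r$, then (4.4) shows that the nearest point lies on the initial vertical segment. Hence $z\le-1/2$, $d=\|w\|$, and

$$F_2=(\lambda w,\ \theta\Phi'g),\qquad\lambda=\theta\Phi'g+2\beta(1+\eta)\psi'/r^2 .$$

We have $\lambda\ge0$. This is clear if $g\ge0$; if $g<0$, then $\psi'=1$ and $\theta\Phi'|g|\le\Lambda\eta\le\beta$. Consequently the gap is at least $\theta\Phi'gz+\|F_2\|$. For $g\le0$ this is at least $\|F_2\|$. For $g>0$ we have $d^2\ge r^2\eta/2$ and $|z|\le1-d^2/2$, so it is at least $\|F_2\|r^2\eta/4$.

In every case the gap is at least $1/\mathrm{poly}$.

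*Step 4: the plain version.* By (4.11) and (4.12), there is $T_1=\mathrm{poly}$ such that $Q(v)\ge-T_1\langle b,v\rangle^2$ on the tube, where $b=-\nabla W/\beta$. Put $F=F_2/(nT_1)$. By (4.10), its pairs on the tube are of type I. Outside the tube they are also of type I, because this type is preserved when $(u,A)$ is multiplied by a number in $(0,1]$.

*Step 5: the corrugated version.* Let $\xi=1-\phi(d/r-1)$, so that $\xi=1$ for $d\le2r$ and $\xi=0$ for $d\ge3r$. Put $F=F_2$ outside the tube, and on the tube put

$$F=F_2-\ell_1a(W/\ell_1)\nabla g+M\ell_1^2\,\nabla\big(\xi\,p(W/\ell_1)\big),$$

with $M\ge1$ and $\ell_1\le1$ to be chosen. Then

$$DF=DF_2-a'\nabla g\nabla W^T+M\xi p''\nabla W\nabla W^T+E,$$

where $\|E\|$ and $\|F-F_2\|$ are at most $M\ell_1\,\mathrm{poly}$.

The form $Q(v)-a'\langle\nabla g,v\rangle\langle\nabla W,v\rangle$ still satisfies (4.11), so (4.12) applies to it. This yields $T_2=\mathrm{poly}$, independent of $M$ and $\ell_1$, such that

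$$\langle DFv,v\rangle-n\langle F,v\rangle^2\ge\tfrac14\Lambda^{-11}\|v\|^2+(M\xi p''-T_2)\langle\nabla W,v\rangle^2, \tag{4.13}$$

provided that $M\ell_1$ is below a fixed negative power of $n$.

Take $M=T_2+4n\beta^{-2}\max(1+a')^2$. Then take $\ell_1\ge1/\mathrm{poly}$ so small that (4.13) holds, that $\ell_1|a|\le\beta/2$, and that the lower bounds of Steps 2 and 3 hold for $F$ up to a factor of two.

On the part of the tube where $d>r$, the map $F$ is a gradient, and (4.13) gives type II. Where $d<2r$,

$$F=(g+M\ell_1p')\nabla W+(\beta-\ell_1a)\nabla g,$$

and therefore

$$DF-DF^T=F\wedge b,\qquad b=-\frac{1+a'}{\beta-\ell_1a}\nabla W .$$

If $1+a'=0$, we again have type II. Otherwise $\xi p''=1$, and (4.13) with our choice of $M$ gives type III. Outside the tube $F=F_1$, and Lemma 4.2(ii) applies. ∎

### 4.4. The lower bound

*Proof of Theorem 2.1(b)* By Lemmas 2.2 and 4.3, for $n\ge n_0(\mathcal S)$ one of the two versions belongs to $\mathcal F(\mathcal S,n,n^{C_0})$ whenever $\mathcal E$ occurs. If the absolute constant $C_0$ is large enough, all its $n^{-C_0}$-solutions lie within distance $r$ of the final arc.

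The construction has the following dependence property. If $d(x)\ge3R$, then near $x$ the map $F$ is a fixed multiple of $\nabla U$. If $d(x)<3R$, then $F$ near $x$ depends only on the part of the curve from its start to slightly beyond the point nearest to $x$, together with the fixed initial segment. Indeed, the only nonlocal quantities are $s$, $h$ and $W$, and these are integrals over that part.

The arc $t\le l-\frac12$ is determined by $v_1,\dots,v_l$. Let $O_l(x)$ be the oracle answer computed from our formulas with this arc in place of the whole curve. If the formulas are undefined, let $O_l(x)$ be a fixed default answer. On $\mathcal E$, the answer $O_l(x)$ is correct whenever

$$\operatorname{dist}\big(x,\gamma([l-1,N+\tfrac34])\big)\ge3R. \tag{4.14}$$

Consider a deterministic algorithm with at most $2^n$ calls, and count its output as one more call. Run it with the $i$th call answered by $O_{4i}$; note that $4(2^n+1)\le N$. Its $i$th query $x_i$ then depends only on $v_1,\dots,v_{4i-4}$.

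Suppose that (4.14) fails for $x_i$ and $l=4i$. Then the horizontal part of $x_i$ is within $3R$ of a convex combination of three consecutive vectors $v_j$, all with $j>4i-4$. One coefficient is at least $1/3$. The corresponding vector is thus within $9R\le\delta$ of the span of the other two and the horizontal part of $x_i$. By independence and (4.3), this has probability at most $3(N+1)2^{-7n}$.

Hence, except with probability

$$2^{24-n}+3(2^n+1)(N+1)2^{-7n}\le\tfrac12\,2^{-n/2},$$

the event $\mathcal E$ occurs and (4.14) holds at every call. In that case the simulated run coincides with the true run. The output is then at distance at least $3R$ from the final arc, so it is not an $n^{-C_0}$-solution.

Conditionally on $\mathcal E$, every deterministic algorithm therefore succeeds with probability at most $2^{-n/2}$. Averaging over the internal randomness of a randomized algorithm gives a single map $F$ with the same bound. ∎

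## 5. Application to generalized monotonicity and mixed variational inequalities

The first consequence is that the criterion for pseudomonotonicity cannot be relaxed within our framework, whatever algorithm is used.

**COROLLARY 5.1** *Let $\mathcal S$ be a first-order condition satisfied by every monotone $C^1$ map. Then $\mathcal S$ is tractable if and only if $\mathcal S\subseteq\mathcal P$. In that case every nowhere vanishing map satisfying $\mathcal S$ is pseudomonotone.*

*Proof* Monotone affine maps with a nonsymmetric matrix show that $\mathcal S\not\subseteq\mathcal G$. Now apply Theorem 2.1 and Lemma 3.1. ∎

The mixed variational inequalities of [17, Section 5] have, in the single-valued case, the bifunction $\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$ with $\varphi$ convex. For smooth $\varphi$, the associated map is $F+\nabla\varphi$. A hypothesis meant to hold for every such $\varphi$ must survive the addition of a linear function, so it cannot depend on $u$.

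**COROLLARY 5.2** *Let $\mathcal S$ be a first-order condition in which membership of $(u,A)$ depends only on $A$. Then $\mathcal S$ is tractable if and only if all its matrices are semidefinite or all its matrices are symmetric.*

*Proof* Sufficiency follows from Theorem 2.1(a). For necessity, suppose that $\mathcal S$ contains a matrix $A$ that is not semidefinite and also a matrix that is not symmetric. By (S1) it contains $\operatorname{diag}(A,0)$. Taking $u$ along the added coordinate gives a pair outside $\mathcal P$. The nonsymmetric matrix, with any $u\ne0$, gives a pair outside $\mathcal G$. Theorem 2.1(b) applies. ∎

## 6. Examples and concluding remarks

Each of the following three requirements is a first-order condition.

*Example 6.1 (local ordinal potentials)* Require that $u=0$ or that the bilinear form of $A$ be symmetric on $u^\perp$. By the Frobenius theorem, this says that off its zeros $F$ is locally a positive multiple of a gradient.

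*Example 6.2 (local Cournot structure)* Require that $A$ be a symmetric positive semidefinite matrix plus a matrix of rank at most one. In a Cournot–Nash model with convex costs $c_i$ and a decreasing price function $\pi$ of total output, the Jacobian is
$$\operatorname{diag}(c_i''-\pi')-(\pi'\mathbf 1+\pi''x)\mathbf 1^T,$$
which has this form.

*Example 6.3 (potential or monotone at each point)* Require that $A$ be symmetric or semidefinite.

All three conditions contain the two pairs

$$u=\begin{pmatrix}0\\1\end{pmatrix},\ A=\begin{pmatrix}-1&0\\0&0\end{pmatrix}\qquad\text{and}\qquad u=\begin{pmatrix}0\\1\end{pmatrix},\ A=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

The first pair lies outside $\mathcal P$ and the second lies outside $\mathcal G$. Hence Theorem 2.1(b) holds even for maps satisfying the three requirements simultaneously.

*Remark 6.1* The classification does not cover hypotheses tied to a particular metric or coordinate system, such as negative comonotonicity [9] or the $P$-property. Nor does it cover global hypotheses such as solvability of the dual problem.

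*Remark 6.2* Our bounds count oracle calls. We do not claim that Step 2 of Algorithm 1, which is needed only when $F$ has zeros, can be carried out in polynomial time. The lower bound is proved at inverse-polynomial accuracy. We leave open whether it also holds for fixed $L/\varepsilon$ under every condition as in Theorem 2.1(b).
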